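\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\fdr}{\textnormal{FDR}}
\newcommand{\fdp}{\textnormal{FDP}}
\newcommand{\bh}{\textnormal{BH}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\title{The Price of False Discovery Rate Control\\ under Independence within the Null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

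\begin{abstract}
Dwork, Su and Zhang showed that the Benjamini--Hochberg procedure (BHq) controls a relaxed false discovery rate (FDR) up to a constant factor whenever the true null $p$-values are independent, however the false nulls depend on them. This paper determines what it costs to control the FDR at its nominal level under that assumption. Fix a level $q\le 1/2$ and let the number $m$ of hypotheses grow. Every such procedure gives up the equivalent of $(1-o(1))\,(m/(16q^2(1-q)))^{1/3}$ BHq discoveries in some model in which \emph{all} $p$-values are independent. A randomized variant of BHq attains this constant. If the procedure must also make every Bonferroni rejection, then in some independent model it keeps at most a fraction $(1-(1-q)\e^q)/q+o(1)$ of the expected true discoveries of BHq, about $5\%$ at $q=0.1$. This fraction is also sharp. The lower bounds rest on a coupling that hides adversarial dependence inside a sample that looks independent. The upper bounds come from a backward supermartingale, which also shows that PrivateBHq, with shifted cutoffs and noise scale below one, controls the usual FDR.
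\end{abstract}

\section{Introduction}\label{sec:intro}

An analyst who tests many hypotheses often knows a good deal about the true nulls and little about the rest. The design of a study may justify treating the true null $p$-values as independent, while saying nothing about how the false nulls relate to them. The classical guarantee for the Benjamini--Hochberg procedure (BHq) \cite{BH} needs an assumption on this relation too. Given $m$ $p$-values and a level $q$, BHq finds the largest $j$ such that at least $j$ of them are at most $qj/m$, and rejects those. Write $R$ for the number of rejections of a procedure, $V$ for the number of false discoveries, and $T=R-V$ for the number of true discoveries. The false discovery rate (FDR) is the mean of $\fdp=V/\max\{R,1\}$. If all $p$-values are independent and the true nulls are uniform, BHq has FDR exactly $\pi_0q$, where $\pi_0$ is the proportion of true nulls \cite{BH,BY}.

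In their work on private multiple testing, Dwork, Su and Zhang \cite{DSZ} introduced \emph{independence within the null} (IWN). It asks only that the true null $p$-values be jointly independent, each satisfying $\P(p_i\le x)\le x$. They call a procedure \emph{compliant} with cutoffs $q_1\le\dots\le q_m$ if no rejected $p$-value exceeds $q_R$. For the cutoffs $qj/m$ they proved that, under IWN,
\[
\fdr_k:=\E[\fdp;\,V\ge k]\le C_k\pi_0q\quad(k\ge2),\qquad
\fdr^k:=\E[\fdp;\,R\ge k]\le q+2\sqrt{q/k}.
\]
They also showed that the constants $C_k>1$ are optimal for compliant procedures. This leaves open whether a different procedure could keep the level $q$ under IWN and still be as powerful as BHq when the $p$-values happen to be independent.

In this paper we show that none can, and we find the smallest possible loss, including its leading constant. We also show that under IWN a procedure must choose between competing with BHq and competing with the Bonferroni method.

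The next two subsections state these results. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:private} treats procedures with a cap on the number of rejections, including the PrivateBHq procedure of \cite{DSZ}. Section~\ref{sec:discussion} lists open questions, and two technical proofs are in the appendix. Throughout, $0<q\le1/2$ is fixed and limits are taken as $m\to\infty$.

\subsection{Keeping the nominal level}

A \emph{procedure} is any map, possibly randomized, from the $p$-values to a set $S$ of rejected hypotheses. It is \emph{valid} if $\fdr\le q$ for every set of true nulls and every distribution obeying IWN. We measure power only in the most standard setting. In an \emph{independent model}, all $p$-values are independent, the true nulls are uniform, and the false nulls share a nonincreasing density.

\begin{definition}
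The \emph{deficit} of a procedure is the least $b\ge0$ such that, in every independent model,
\[
\E T\ge \E T_{\bh}-(1-\pi_0q)\,b,
\]
where $T_{\bh}$ is the number of true discoveries of BHq at level $q$.
\end{definition}

The factor $1-\pi_0q$ lies between $1-q$ and $1$. It expresses the loss in units of BHq discoveries, of which a proportion $\pi_0q$ is false on average. The critical size of the deficit turns out to be
\[
b^\star=\left(\frac{m}{16q^2(1-q)}\right)^{1/3}.
\]

\begin{algorithm}[ht]
\caption{Abstaining BHq}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $p$-values, level $q$, parameter $b>0$, and cap $m'$ (by default $m'=m$)
\STATE run BHq at level $q$ and let $R$ be its number of rejections
\STATE if $b<R\le m'$, report these rejections with probability $1-b/R$
\STATE in all other cases, reject nothing
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $b=b^\star+2/q$. For every $m$, any procedure compliant with the shifted cutoffs $q(j-b)_+/m$ is valid. Algorithm~\ref{alg} with this $b$ is also valid, and its deficit is at most $b$.
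\end{theorem}

The closest earlier result is due to Su \cite{Su}. It bounds the FDR of procedures compliant with $qj/m$ by $q+q\log(1/q)$, under a condition weaker than IWN. Reaching a target of $10\%$ in this way requires running BHq at level about $2.05\%$. Xu et al.~\cite{Xu} improve that procedure uniformly by a closure principle. Katsevich and Ramdas \cite{KR} use exponential supermartingales to bound the FDP with high probability when the true nulls are independent. Theorem~\ref{thm:upper} keeps the full slope $q$ of the BHq cutoffs. For $m=10^5$ and $q=0.1$ the shift is about $109$, and the shifted cutoffs exceed Su's beyond rank $140$. On the other hand, they vanish at ranks up to $b$.

\subsection{Lower bounds for all procedures}

Our main result is that no procedure has an asymptotically smaller deficit, even under the relaxed error rate of \cite{DSZ}. Note that $\fdr_1$ is the usual FDR.

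\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $\eps>0$. For all sufficiently large $m$, every procedure that satisfies $\fdr_k\le q$ under IWN has deficit at least $(1-\eps)b^\star$.
\end{theorem}

Algorithm~\ref{alg} never reports a handful of isolated discoveries, and one would like to repair this. Say that a procedure \emph{contains Bonferroni at level $\alpha$} if it always rejects every $p_i<\alpha/m$. BHq does so with $\alpha=q$. Under IWN this property is expensive.

\begin{theorem}\label{thm:bonf}
\textup{(a)} Fix $0<\alpha<-\log(1-q)$ and $\eps>0$, and put
\[
\phi=\frac{1-(1-q)\e^{\alpha}}{q}.
\]
Let $s\to\infty$ with $s=o(m)$. For all large $m$ and every valid procedure containing Bonferroni at level $\alpha$, some independent model with at most $s$ false nulls has
\[
\E T_{\bh}\ge(1-\eps)s\qquad\text{and}\qquad \E T\le(\phi+\eps)s .
\]
Conversely, for large $m$ some valid procedure containing Bonferroni at level $\alpha$ has $\E T\ge(\phi-o(1))\E T_{\bh}-O(m^{1/3})$ uniformly over independent models.

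\textup{(b)} Let $\alpha=\alpha_m\in[0,1]$ and $0<b=b_m=o(m)$, and put
\[
\Delta=\limsup_{m\to\infty}\ \frac{(1-q)\alpha+1/(2b)}{2q\sqrt{(1-q)b/m}} .
\]
If for all large $m$ there is a valid procedure that contains Bonferroni at level $\alpha$ and has deficit at most $b$, then $\Delta\le1$. If $\Delta<1$, there is such a procedure for all large $m$.
\end{theorem}

For $\alpha=q=0.1$, part (a) gives $\phi\approx0.053$. By part (b), a valid procedure with deficit $O(m^{1/3})$ can promise to reject individual $p$-values only below a threshold of order $m^{-4/3}$, rather than $m^{-1}$.

The lower bounds of \cite{DSZ,Su} concern the error rates of BHq and other compliant procedures. Their adversary inspects the true nulls and then steers the number of rejections to a point where the true nulls are overrepresented. We borrow this idea. That adversary, however, sets the false null $p$-values to $0$ or $1$. A general procedure could recognize such data and reject nothing, at no cost in any independent model. Our adversary therefore presents a genuine sample from an independent model and manipulates only which of its points are the true nulls. Reading one sample in two ways also underlies the lower bounds of Roquain and Verzelen \cite{RV} for an unknown null distribution. The relabeling itself is in the spirit of dependent thinnings of Poisson processes \cite{HLS}.

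\section{Proving FDR Control Using a Supermartingale}\label{sec:upper}

Fix $b>0$ and an integer $1\le m'\le m$. We treat two kinds of rules together.
\begin{itemize}
\item[(A)] Any random set of at most $m'$ hypotheses that is compliant with $q_j=q(j-b)_+/m$. It may depend on more than the $p$-values. Here put $\beta_j=1/j$.
\item[(B)] Algorithm~\ref{alg}. Here put $q_j=qj/m$ and $\beta_j=(j-b)_+/j^2$.
\end{itemize}
In both cases $q_j\beta_j=(q/m)(1-b/j)_+$ for $j\ge1$. Set $q_0=\beta_0=0$.

\subsection{Bounding the FDR}

Let $m_0$ and $m_1$ be the numbers of true and false nulls. Let $U_1,\dots,U_{m_0}$ be i.i.d.\ uniform, and write $N(t)=\#\{i:U_i\le t\}$ and $Y_j=\beta_jN(q_j)$. The next lemma is an exponential counterpart of the backward martingale $N(t)/t$ used in \cite{STS,DSZ}.

\begin{lemma}\label{lm:super}
Let $\mathcal F_j=\sigma(N(q_j),\dots,N(q_m))$. Then $\E(\e^{2bY_j}\mid\mathcal F_{j+1})\le \e^{2bY_{j+1}}$ for $0\le j<m$.
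\end{lemma}

\begin{proof}
If $j\le b$, then $Y_j=0$ almost surely and the claim is clear. Let $j>b$. Given $\mathcal F_{j+1}$, the count $N(q_j)$ is binomial with parameters $N(q_{j+1})$ and $q_j/q_{j+1}$. Hence
\[
\E(\e^{2bY_j}\mid\mathcal F_{j+1})=\Big(1+\frac{q_j}{q_{j+1}}\big(\e^{2b\beta_j}-1\big)\Big)^{N(q_{j+1})}.
\]
It suffices to show that $q_x(\e^{2b\beta_x}-1)$ is nondecreasing in the real variable $x>b$. Put $u=2b\beta_x\le 2b/x$. In both cases the derivative equals
\[
\frac qm\,\e^u\Big(1-\e^{-u}-u+\frac{2b^2}{x^2}\Big).
\]
This is nonnegative because $1-\e^{-u}-u\ge-u^2/2\ge-2b^2/x^2$.
\end{proof}

\begin{proposition}\label{prop:upper}
Under IWN, every rule of kind \textup{(A)} or \textup{(B)} satisfies
\[
\fdr\le\pi_0q\Big(1-\frac b{\bar R}\Big)_++\frac1{2b},\qquad
\bar R=\min\Big\{m',\ \frac{\max\{m_1+1,b\}}{1-q}+\frac q{(1-q)^2}\Big\}.
\]
\end{proposition}

\begin{proof}
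Assume $m_0\ge1$ and list the true nulls first. By the randomized probability integral transform, we may construct the $U_i$ so that $U_i\le p_i$. In case (B), let $R$ and $V$ refer to BHq before abstention. In both cases $\fdr=\E[\beta_RV;R\le m']$, while $V\le N(q_R)$ and $R\le m_1+N(q_R)$. Therefore
\[
\fdr\le\E\max_{j\le J}Y_j,\qquad\text{where } J=\max\{0\le j\le m':j\le m_1+N(q_j)\}.
\]
Since $\{J=j\}\in\mathcal F_j$, we may start the backward supermartingale of Lemma~\ref{lm:super} at $J$. The maximal inequality for nonnegative supermartingales gives $\P(\max_{j\le J}Y_j\ge Y_J+y)\le\e^{-2by}$ for $y>0$. Integrating over $y$ yields $\fdr\le\E Y_J+1/(2b)$.

We bound $\E Y_J$ by the usual leave-one-out argument \cite{BY}. Let $J_i\ge1$ be the value of $J$ after $U_i$ is replaced by $0$. It is independent of $U_i$, and $J=J_i$ whenever $U_i\le q_J$. By Jensen's inequality,
\[
\E Y_J\le\sum_{i}\E\,\beta_{J_i}q_{J_i}=\pi_0q\,\E\Big[1-\frac b{\max\{J_1,b\}}\Big]\le\pi_0q\Big(1-\frac b{\E\max\{J_1,b\}}\Big).
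\]
Now $J_1\le m'$. Also, $J_1$ is at most the number of BHq rejections when $m_1+1$ of the $p$-values are zero and the others are $U_2,\dots,U_{m_0}$. Let $v_z$ be the expected number of nonzero $p$-values that BHq rejects when $z$ are zero and $m-z$ are i.i.d.\ uniform. Leaving one out again gives $v_z\le q(z+1+v_{z+1})$, with $v_m=0$. So
\[
v_z\le\sum_{l\ge1}q^l(z+l)=\frac{qz}{1-q}+\frac q{(1-q)^2}.
\]
The claim follows from $\E\max\{J_1,b\}\le\max\{m_1+1,b\}+v_{m_1+1}$.
\end{proof}

\subsection{Choosing the shift}

For the rest of the paper write $w=\sqrt{(1-q)b/m}$. In this subsection put $c=1/(1-q)$. If $m_1+1\ge b$, then $\bar R\le cx$ with $x=m_1+c$, and
\[
\pi_0\Big(1-\frac b{\bar R}\Big)_+\le\Big(1+\frac cm-\frac xm\Big)\Big(1-\frac{mw^2}{x}\Big)\le(1-w)^2+\frac cm ,
\]
because $x/m+mw^2/x\ge2w$. If $m_1+1<b$, then $\bar R\le c(b+qc)$, and so $(1-b/\bar R)_+\le q+q/b$. Thus, for every $m_1$,
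\begin{equation}\label{eq:uniform}
\fdr\le q\max\Big\{(1-w)^2+\frac cm,\ q+\frac qb\Big\}+\frac1{2b}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $b\ge m$, then almost surely no true null is rejected. Assume $b<m$. The second branch of \eqref{eq:uniform} is at most $q^2+3q/8\le q$, since $b\ge2/q$ and $q\le1/2$.

For the first branch let $y=b^\star/b$. Then $1/(2b)=2qwy^{3/2}$ and $c/m=w^2c^2/b$, so we need
\[
w(1+c^2/b)\le2(1-y^{3/2}).
\]
Note that $c^2/b\le q/(2(1-q)^2)\le1$. If $y\ge1/4$, the left side is at most $2w\le4/(qb)=2(1-y)$, which suffices. If $y<1/4$, the right side is at least $7/4$. In that case $w\le\sqrt{1-q}$ bounds the left side by $1+q/(2(1-q)^{3/2})\le1+2^{-1/2}<7/4$. This proves validity.

In an independent model, abstention costs
\begin{equation}\label{eq:abstain}
\E\big[T_{\bh}\min\{1,b/R_{\bh}\}\big]\le b\,\E[1-\fdp_{\bh}]=(1-\pi_0q)b
\end{equation}
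true discoveries in expectation.
\end{proof}

\begin{proof}[Proof of the existence claims in Theorem~\ref{thm:bonf}]
Take a procedure with $\fdr\le q'<1$ under IWN and add the Bonferroni rejections to its output. Let $B$ be the event that some true null $p$-value is below $\alpha/m$. Then $\P(B)\le\bar\alpha:=1-(1-\alpha/m)^m\le\alpha$. Conditionally on $B^c$, the true nulls are still independent and stochastically larger than uniform, and the added rejections cannot increase the FDP. The combined procedure therefore has
\[
\fdr\le\bar\alpha+(1-\bar\alpha)q'.
\]

For (a), start from the procedure that runs Algorithm~\ref{alg} with $b=b^\star+2/q$ with probability $\phi_m=(q-\bar\alpha)/(q(1-\bar\alpha))$, and otherwise rejects nothing. Here $\phi_m\to\phi\in(0,1)$. With $q'=\phi_mq$ the bound above equals $q$, and $\E T\ge\phi_m(\E T_{\bh}-b)$.

For (b), start from Algorithm~\ref{alg} with the given $b$, whose deficit is at most $b$ by \eqref{eq:abstain}. The condition $\Delta<1$ forces $b\to\infty$, and $w\to0$. So \eqref{eq:uniform} gives $q'=q-2qw+1/(2b)+o(w)$. The combined FDR is at most $q-2qw+1/(2b)+(1-q)\alpha+o(w)$, which is eventually below $q$.
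\end{proof}

\section{Proving Lower Bounds by Hiding the Dependence}\label{sec:lower}

The argument has three steps. We first build independent models in which any procedure with nearly the power of BHq must have nearly its FDR and nearly its rejection set. We then embed one and the same set of null counts in samples from all of these models. Finally, the adversary picks the model for which those counts are least favorable.

Throughout this section, $0<\gamma<1/4$ and a grid $0<x_1<\dots<x_K=1$ are fixed. Let $r\to\infty$ with $r=o(m)$, let $1\le k=o(r)$, and put
\[
\omega=r^{-1/2}+r/m,\qquad t_l=qx_lr/m\quad(1\le l\le K).
\]
Let $t_0\in(0,1/m]$ be arbitrary. Positive constants $c,C$ may depend on $q$, $\gamma$ and the grid, and $m$ is taken large. We use Bernstein's inequality in the following form. A sum of independent $[0,1]$-valued variables with total variance $\sigma^2$ deviates from its mean by more than $y$ with probability at most $2\exp(-y^2/(2\sigma^2+y))$.

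\subsection{Least favorable independent models}

Because the FDR is an expectation, a procedure can trade error for power by randomizing between very different outputs, and it can sometimes beat BHq in this way \cite{NW}. We need models in which it cannot. Put
\[
\theta=\frac{(1-\gamma)(1-q)}q,\qquad \Psi(u,v)=u-\frac{\theta v}{u+v},\qquad \psi=\Psi(1-q,q)=\gamma(1-q),
\]
with $\Psi(0,0)=0$. The function $\Psi$ rewards true discoveries $u$ and penalizes the FDP at rate $\theta$.

\begin{lemma}\label{lm:shape}
There is a continuous nonincreasing function $h\ge0$ on $[0,\infty)$ that vanishes on $[2,\infty)$, is linear with negative slope near $1$, and has $h(1)<1-q$, such that $H(x)=\int_0^xh$ satisfies $H(1)=1-q$, $H(2)\le(1+\gamma)(1-q)$, and
\[
\Psi(H(x),qx)\le\psi-c(x-1)^2\qquad(0\le x\le2).
\]
\end{lemma}

For $1\le l\le K$ put $\rho_l=x_lr$. \emph{Model $l$} consists of $m$ i.i.d.\ labeled $p$-values. The labels \emph{signal}, \emph{decoy} and \emph{null} have the respective subprobability densities
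\[
\frac1q\,h\Big(\frac p{t_l}\Big),\qquad
d(p)=\frac{r^{2/3}}m\Big(\frac{\one\{p\le t_0\}}{t_0}+\frac{\one\{p\le t_K\}}{t_K}\Big),\qquad
\pi_l=1-\frac{\rho_lH(2)+2r^{2/3}}m
\]
on $[0,1]$. Signals and decoys are false nulls, and their expected numbers are $\rho_lH(2)$ and $2r^{2/3}$. Given the set of true nulls, model $l$ is an independent model. The decoys are few compared with $r$ but numerous compared with the fluctuations of the null counts. Write $\fdr^k_l$ for the $\fdr^k$ of a procedure in model $l$.

\begin{lemma}\label{lm:rigid}
In model $l$ we have $T_{\bh}/\rho_l\to1-q$ in $L^1$, and the following hold for any sequence of procedures.
\begin{enumerate}
\item[\textup{(a)}] $\theta\,(\fdr^k_l-\pi_lq)\ge(\E T-\E T_{\bh})/\rho_l-o(\omega)$.
\item[\textup{(b)}] If $\fdr^k_l\le q+o(1)$ and $\E T\ge\E T_{\bh}-o(r)$, then
\begin{equation}\label{eq:rigid}
\big|S\,\triangle\,\{i:p_i\le t_l\}\big|=o_{\P}(r).
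\end{equation}
\end{enumerate}
\end{lemma}

Both lemmas are proved in the appendix.

\subsection{Relabeling the nulls}

Call a procedure \emph{symmetric} if permuting its input permutes the law of its output. Any procedure becomes symmetric if we first permute the hypotheses uniformly at random. This preserves error bounds under IWN, bounds on the deficit, containment of Bonferroni, and the value of $\E T$ in model $l$.

Let $n=\lfloor m-(1+2\gamma)(1-q)r\rfloor$. Split $[0,1]$ into the bins $I_0=[0,t_0]$, $I_a=(t_{a-1},t_a]$ for $1\le a\le K$, and $I_{K+1}=(t_K,1]$. Let $\bN=(N_0,\dots,N_{K+1})$ be the bin counts of $n$ i.i.d.\ uniform variables, and write $N(t_l)=N_0+\dots+N_l$.

\begin{lemma}\label{lm:hide}
For each $1\le l\le K$ there is a law $Q_l$ of the $p$-values, whose true nulls $p_1,\dots,p_n$ are i.i.d.\ uniform with bin counts $\bN$, such that the following holds. For a symmetric procedure let $g_l=\E_{Q_l}[\fdp\cdot\one\{R\ge k\}\mid\bN]$. Then $\E|g_l-\fdr_l^k|=O(\omega)$. If \eqref{eq:rigid} holds in model $l$, then
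\begin{equation}\label{eq:hide}
\E\Big|\,g_l-\frac{N(t_l)}{\rho_l}-(\fdr^k_l-\pi_lq)\Big|=o(\omega).
\end{equation}
\end{lemma}

\begin{proof}
Draw a sample from model $l$ and, independently, draw $\bN$. Call the nulls and decoys of the sample the \emph{pool}, and let $M_a$ be the number of pool points in $I_a$. We have $m\pi_l-n\ge cr$. This gives $\E M_a-\E N_a\ge cr^{2/3}$ for $a=K+1$, and the decoys give the same bound for $a\le K$. All these counts are binomial with variance $O(r)$. By Bernstein's inequality, the event
\[
\mathcal G=\{M_a\ge N_a\text{ and }M_a\ge\E M_a/2\text{ for all }a\}
\]
fails with probability at most $C\e^{-cr^{1/3}}=o(\omega)$.

On $\mathcal G$, choose uniformly at random $N_a$ of the pool points in each $I_a$. Declare the chosen points to be the true nulls and all other sample points to be false nulls. Off $\mathcal G$, take $N_a$ fresh uniform points from each $I_a$ as the true nulls and set the other $p$-values to $1$. In both cases, place the true nulls in the first $n$ coordinates in random order. This defines $Q_l$.

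The pool density $\pi_l+d$ is constant on each bin. So, given the indices in the pool and their bins, the pool points are independent and uniform within their bins. The event $\mathcal G$ and our choices do not use the positions within the bins. Hence, given $\bN$, the true nulls are $N_a$ independent uniform points from each $I_a$, in random order. They are therefore i.i.d.\ uniform.

Let $S$ be the output of the procedure on the original sample. The labeled sample and $S$ are jointly independent of $\bN$. By symmetry, on $\mathcal G$ we may take the output under $Q_l$ to consist of the same points. Let $Z_a$ be the fraction of $S$ made up of pool points in $I_a$ if $|S|\ge k$, and let $Z_a=0$ otherwise. Averaging over the chosen points gives
\[
g_l=\E\Big[\one_{\mathcal G}\sum_aZ_a\frac{N_a}{M_a}\,\Big|\,\bN\Big]+o_{L^1}(\omega).
\]
In model $l$ itself, given the $p$-values, the pool and $S$, a pool point in $I_a$ is null with probability $\kappa_a=m\pi_l|I_a|/\E M_a$. So $\fdr^k_l=\E\sum_a\kappa_aZ_a$. With $\xi_a=N_a-\kappa_aM_a$ we obtain
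\begin{equation}\label{eq:diff}
g_l-\fdr^k_l=\E\Big[\one_{\mathcal G}\sum_a\frac{Z_a\xi_a}{M_a}\,\Big|\,\bN\Big]+o_{L^1}(\omega).
\end{equation}

The variable $\xi_a$ has mean $(n-m\pi_l)|I_a|=O(r|I_a|)$ and variance $O(r)$. We bound the terms of the sum in $L^1$.
\begin{itemize}
\item For $a=0$, we have $\E|\xi_0|\le2mt_0\le2$, and $M_0\ge r^{2/3}/2$ on $\mathcal G$. The term is $o(\omega)$.
\item For $1\le a\le K$, we have $\|\xi_a\|_2=O(r\omega)$, and $M_a\ge cr$ on $\mathcal G$. The term is $O(\omega)$.
\item For $a=K+1$, we have $\|\xi_a\|_2=O(r)$, and $M_a\ge m/4$ on $\mathcal G$. The term is $O(\omega\|Z_{K+1}\|_2)$.
\end{itemize}
This proves the first claim.

Now assume \eqref{eq:rigid}. Then, in probability, $|S|/\rho_l\to1$, $Z_{K+1}\to0$, and $\one_{\mathcal G}\rho_lZ_a/M_a\to\one\{a\le l\}$ for $1\le a\le K$. The last two variables are bounded, so they converge in $L^2$. By the Cauchy--Schwarz inequality, the expression inside the conditional expectation in \eqref{eq:diff} equals $\rho_l^{-1}\sum_{a=0}^l\xi_a+o_{L^1}(\omega)$. Finally, $\E[\sum_{a=0}^l\xi_a\mid\bN]=N(t_l)-\pi_lq\rho_l$.
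\end{proof}

The adversary needs one more option. Let $Q_0$ make all $m$ $p$-values i.i.d.\ uniform, with the first $n$ as true nulls, and put $g_0=\E_{Q_0}[\fdp\mid\bN]$. Suppose a symmetric procedure contains Bonferroni at level $\alpha\in(0,1]$. Take $t_0=\alpha/m$ and $B=\{N_0\ge1\}$. Then
\begin{equation}\label{eq:g0}
\E[g_0;B]\ge\P(B)-\alpha(m-n)/m .
\end{equation}
To see this, use symmetry to make the set of true nulls uniformly random and independent of $(p,S)$. On $B$ the set $S$ is nonempty, so $1-\fdp=T/R$. Given $(p,S)$ and $i\in S$, the probability that $i$ is a false null and $B$ occurs is at most $\#\{j:p_j\le t_0\}\,(m-n)/m$. Averaging over $i\in S$ and taking expectations gives \eqref{eq:g0}.

These options can be combined. For any function $l^\star(\bN)\in\{0,\dots,K\}$, draw $\bN$ and then draw the $p$-values from $Q_{l^\star}(\cdot\mid\bN)$. The conditional law of the true nulls given $\bN$ is the same under every $Q_l$. So the combined law obeys IWN.

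\subsection{Optimizing over the models}

\begin{proposition}\label{prop:master}
Let $b\asymp r\omega$. Suppose a sequence of procedures has $\fdr^k\le q+o(\omega)$ uniformly under IWN, and has deficit at most $b$ over the independent models with at most $(1+2\gamma)(1-q)r$ false nulls. Suppose also that it contains Bonferroni at a level $\alpha=O(\omega)$, where $\alpha=0$ unless $k=1$. Then
\[
(1-q)\alpha+\frac{1-\gamma}{2b}\le(1+2\gamma)\frac{q(1-q)r}m+\frac{qb}{(1-\gamma)r}+o(\omega).
\]
\end{proposition}

\begin{proof}
We may assume that the procedures are symmetric. In model $l$, the number of false nulls is binomial and exceeds $(1+2\gamma)(1-q)r$ with probability at most $\e^{-cr}$. Averaging over the set of true nulls gives
\[
\E T_{\bh}-\E T\le(1-q)b+o(b)=o(r),\qquad \fdr_l^k\le q+o(1).
\]
So Lemma~\ref{lm:rigid}(b) applies. Put $b'=b/(1-\gamma)$. Lemma~\ref{lm:rigid}(a) and \eqref{eq:hide} yield
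\[
g_l\ge\frac{N(t_l)-qb'}{x_lr}-o_{L^1}(\omega).
\]
Let $q+\Gamma$ be the maximum of these fractions over $1\le l\le K$. With $W_l=(N(t_l)-nt_l)/\sqrt{qr}$,
\begin{equation}\label{eq:gamma}
\Gamma=-\frac{q(m-n)}m+\max_{1\le l\le K}\frac{\sqrt{q/r}\,W_l-qb'/r}{x_l}.
\end{equation}
The $W_l$ have bounded second moments, so $\|\Gamma\|_2=O(\omega)$.

If $\alpha>0$, take $t_0$ and $B$ as in \eqref{eq:g0}. If $\alpha=0$, take $t_0=1/m$ and $B=\emptyset$. In both cases $\P(B)=(1+o(1))\alpha\to0$, and hence $\E[\Gamma;B]=o(\omega)$. Let $l^\star=0$ on $B$, and let $l^\star$ attain the maximum in \eqref{eq:gamma} otherwise. The error guarantee for the combined law gives
\begin{equation}\label{eq:budget}
q+o(\omega)\ge\E[g_0;B]+\E[q+\Gamma;B^c]\ge q+(1-q)\alpha+\E\Gamma-o(\omega).
\end{equation}

It remains to evaluate $\E\Gamma$. By passing to subsequences, we may assume that $\sqrt{q/r}/\omega\to\sigma\ge0$ and $qb'/(r\omega)\to\mu>0$. By the central limit theorem, $(W_l)$ converges in law to $(W(x_l))$ for a standard Brownian motion $W$. The expected maximum in \eqref{eq:gamma}, divided by $\omega$, thus tends to $\E\max_l(\sigma W(x_l)-\mu)/x_l$. As the grid is refined, this increases to
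\[
\E\sup_{0<x\le1}\frac{\sigma W(x)-\mu}x=\E\sup_{y\ge1}\big(\sigma W(y)-\mu y\big)=-\mu+\frac{\sigma^2}{2\mu}.
\]
Here we used time inversion and the classical identity $\E\sup_{y\ge0}(\sigma W(y)-\mu y)=\sigma^2/(2\mu)$. Multiplied by $\omega$, the right side is $-qb'/r+1/(2b')+o(\omega)$. The grid was arbitrary and the claim does not involve it, so \eqref{eq:gamma} and \eqref{eq:budget} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and of necessity in Theorem~\ref{thm:bonf}(b)]
For $cm^{1/3}\le b=o(m)$, choose $r=\sqrt{bm/(1-q)}$. Then $(1-q)r/m=b/r=w\asymp\omega$. If the hypotheses of Proposition~\ref{prop:master} hold for every $\gamma$, letting $\gamma\to0$ gives
\begin{equation}\label{eq:frontier}
(1-q)\alpha+\frac1{2b}\le(2q+o(1))\,w .
\end{equation}

Suppose Theorem~\ref{thm:lower} fails along a subsequence, for $\fdr_{k_0}$ and some $\eps<1$. Take $b=(1-\eps)b^\star$, $\alpha=0$ and $k=\lceil r^{3/4}\rceil$. Then $\fdr^k\le\fdr_{k_0}+k_0/k\le q+o(\omega)$, so \eqref{eq:frontier} holds. But $1/(2b)=2qw(1-\eps)^{-3/2}$, a contradiction.

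In Theorem~\ref{thm:bonf}(b), Theorem~\ref{thm:lower} shows that $b\ge b^\star/2$ eventually. Apply \eqref{eq:frontier} with $k=1$ and with $\min\{\alpha,4qw/(1-q)\}$ in place of $\alpha$. The inequality forces this minimum to equal $\alpha$ eventually, and so $\Delta\le1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bonf}(a)]
Take $K=k=1$, $t_0=\alpha/m$ and $r=s/((1+2\gamma)(1-q))$, and symmetrize the procedure. Let $l^\star=0$ on $B$ and $l^\star=1$ otherwise. Now $\P(B)\to1-\e^{-\alpha}$. Validity, \eqref{eq:g0} and the first claim of Lemma~\ref{lm:hide} give
\[
q\ge1-\e^{-\alpha}+\e^{-\alpha}\,\fdr^1_1-o(1),
\]
so the FDR in model $1$ is at most $q\phi+o(1)$. By Lemma~\ref{lm:rigid}(a),
\[
\E T\le(\psi+\theta q\phi+o(1))\,r\le(\gamma+\phi+o(1))\,s
\]
in that model, and the same bound holds for the original procedure.

Condition on the set of true nulls. With probability $1-o(1)$, there are at most $s$ false nulls and the conditional mean of $T_{\bh}$ is at least $(1-o(1))s/(1+2\gamma)$. Since $T\ge0$, for at least one such set the conditional mean of $T$ is at most $(\gamma+\phi+o(1))s$. Taking $\gamma$ small completes the proof.
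\end{proof}

\section{FDR Control of PrivateBHq and Other Capped Procedures}\label{sec:private}

A cap on the number of rejections permits a smaller shift. Take $b=\sqrt{m'/(2q)}$. If $b\ge m'$, a rule of kind (A) or (B) almost surely rejects no true null. Otherwise Proposition~\ref{prop:upper} gives
\begin{equation}\label{eq:cap}
\fdr\le q\Big(1-\frac b{m'}\Big)+\frac1{2b}=q .
\end{equation}

PrivateBHq \cite{DSZ} has such a cap. It privately selects $m'$ hypotheses. For each selected $i$ it releases $\log\max\{\nu,p_i\}+Z_i$, where $\nu$ is a truncation level and $Z_i$ is fresh Laplace noise of scale $\lambda$. It then applies a step-up rule to the released values. This last step is post-processing, so its cutoffs have no bearing on the privacy guarantee.

\begin{theorem}\label{thm:private}
Let $\lambda<1$ and $b=\min\{\sqrt{m'/(2q)},\,b^\star+2/q\}$. With the cutoffs $\log\big((1-\lambda^2)\,q(j-b)_+/m\big)$, where $\log0=-\infty$, PrivateBHq satisfies $\fdr\le q$ under IWN.
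\end{theorem}

\begin{proof}
The selection does not use the $Z_i$, so we may draw them in advance for all $i$. Put $\tilde p_i=\min\{1,\max\{\nu,p_i\}\e^{Z_i}/(1-\lambda^2)\}$. For a true null and $x<1$,
\[
\P(\tilde p_i\le x)\le x(1-\lambda^2)\E\e^{-Z_i}=x.
\]
Hence the $\tilde p_i$ obey IWN, and with respect to them the output is a rule of kind (A). Apply \eqref{eq:cap} or the proof of Theorem~\ref{thm:upper}.
\end{proof}

The guarantee in \cite{DSZ} is $\fdr_k\le(C_k+0.1)q$ for $k\ge2$. Later private procedures \cite{XC,SUP} address the usual FDR under other assumptions or with a logarithmic correction. The idea of recalibrating noisy $p$-values appears in \cite{SUP}. For $m'=100$ and $q=0.1$, the shift in Theorem~\ref{thm:private} is at most $23$.

The quantity $\sqrt{m'/(2q)}$ is also the exact price of validity in sparse problems, where $m'\approx s/(1-q)$ rejections suffice for $s$ false nulls.

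\begin{proposition}
Let $s\to\infty$ with $s=o(m^{2/3})$. The smallest deficit of a valid procedure over independent models with at most $s$ false nulls is $(1+o(1))\sqrt{s/(2q(1-q))}$.
\end{proposition}

\begin{proof}
Suppose the deficit is at most $b=(1-\eps)\sqrt{s/(2q(1-q))}$ along a subsequence. Apply Proposition~\ref{prop:master} with $k=1$, $\alpha=0$ and $r=s/((1+2\gamma)(1-q))$. Since $r/m=o(r^{-1/2})$, it gives $b^2\ge(1-o(1))(1-\gamma)^2r/(2q)$. This is false for small $\gamma$.

Conversely, Algorithm~\ref{alg} with $m'=\lceil(s+s^{2/3})/(1-q)\rceil$ and $b=\sqrt{m'/(2q)}$ is valid by \eqref{eq:cap}. If BHq makes $j>m'$ rejections, at least $j-s\ge qj+cj^{2/3}$ true nulls are at most $qj/m$. By Bernstein's inequality and a union bound over $j$, this has probability $o(1/s)$. The cap thus costs $o(1)$ true discoveries beyond \eqref{eq:abstain}.
\end{proof}

\section{Discussion}\label{sec:discussion}

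Dropping all assumptions on the false nulls costs a vanishing fraction of the discoveries of BHq once their number is much larger than $m^{1/3}$. It costs a constant fraction, in the worst case, if isolated signals must be detected at the Bonferroni threshold as well.

Several questions remain. The procedure that attains $b^\star$ is randomized. The step-up rule with shifted cutoffs is deterministic and valid, but we have not bounded its deficit. Our lower bounds are asymptotic and use specially shaped alternatives, so the loss within a narrower family, such as Gaussian shifts, may be smaller. Finally, Theorem~\ref{thm:bonf} concerns guarantees for single $p$-values. It would be useful to find the corresponding trade-off for small groups of moderately significant ones.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lm:shape}]
In the quadrant $u,v\ge0$, the level set $\{\Psi=\psi\}$ is the curve
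\[
v=\frac{u(u-\psi)}{\theta+\psi-u},\qquad\psi\le u<\theta+\psi .
\]
The right side is smooth and convex, has positive derivative, and increases from $0$ to $\infty$. Writing $v=qx$, the curve is therefore the graph $u=G(x)$ of a smooth increasing concave function with $G(0)=\psi>0$ and $G(1)=1-q$. In particular $g:=G'(1)$ lies in $(0,1-q)$.

For a large constant $L$, put
\[
P(x)=1-q+g(x-1)-\frac L2(x-1)^2,\qquad x_-=\sqrt{1-\frac{2(1-q-g)}L},\qquad x_+=1+\frac gL .
\]
The tangent to $P$ at $x_-$ passes through the origin, and the tangent at $x_+$ is horizontal. Let $H=P$ on $[x_-,x_+]$, continue $H$ along these tangents, and set $h=H'$. For $L$ large we have $0<x_-<1<x_+<2$, $H(2)=1-q+g^2/(2L)\le(1+\gamma)(1-q)$, and $G-P\ge(x-1)^2$ on $[0,2]$.

On $[0,x_-]$ the function $G-H$ is concave and positive at both ends. On $[x_+,2]$ it is positive and increasing. So $G-H\ge c(x-1)^2$ on $[0,2]$. Since $\Psi(u,v)-u$ is nondecreasing in $u$, we get $\Psi(H(x),qx)\le\psi-(G(x)-H(x))$.
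\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:rigid}]
Drop the index $l$ from $t_l$, $\rho_l$ and $\pi_l$. The conditional probability of the null label given the $p$-value is
\[
\ell(p)=\frac{\pi}{\pi+d(p)+h(p/t)/q},
\]
which is nondecreasing in $p$. For $S\subseteq[m]=\{1,\dots,m\}$ define
\[
u(S)=\frac1\rho\sum_{i\in S}(1-\ell(p_i)),\qquad v(S)=\frac1\rho\sum_{i\in S}\ell(p_i).
\]
Let $\Lambda(S)=\Psi(u(S),v(S))$ if $|S|\ge k$, and $\Lambda(S)=u(S)$ otherwise. Given the $p$-values, the output of a procedure is independent of the labels. Hence
\begin{equation}\label{eq:lagr}
\E\Lambda(S)=\E T/\rho-\theta\,\fdr^k_l .
\end{equation}
We show that BHq nearly maximizes $\Lambda$ over all sets.

\medskip\noindent\emph{Step 1: a typical event.}
Let $S_x=\{i:p_i\le xt\}$, $z(x)=(H(x),qx)$ and $D(x)=(u(S_x),v(S_x))-z(x)$. Put $\tau=r^{-1/3}+r/m$. The mean
\[
\E D(x)=\Big(\frac m\rho\int_0^{xt}d(p)\,\mathrm dp,\ (\pi-1)qx\Big)
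\]
is $O(\tau)$ on $[0,2]$ and is $O(\tau)$-Lipschitz on $[1/2,2]$. We claim that the following hold on an event $\mathcal E$ of probability at least $1-\e^{-r^c}$:
\begin{enumerate}
\item[(i)] $|D(x)|\le C\tau$ for $0\le x\le2$, and $u([m])\le H(2)+C\tau$;
\item[(ii)] $|D(x)-D(1)|\le C\tau|x-1|+Cr^{-3/5}$ for $1/2\le x\le2$;
\item[(iii)] $R_{\bh}\le2\rho$.
\end{enumerate}
The functions $u(S_x)$ and $v(S_x)$ are monotone and $z$ is Lipschitz. So it suffices to check (i) and (ii) on a grid of $O(r)$ points with mesh at most $1/r$. After multiplication by $\rho$, the random quantities involved are, up to sign and centering, sums of independent $[0,1]$-valued variables. In (i) the variance is $O(r)$, and we allow a deviation $r^{2/3}$. In (ii) the variance is $O(r|x-1|)$, and we allow a deviation $r^{2/3}|x-1|+r^{2/5}$. Bernstein's inequality bounds each failure probability by $2\e^{-cr^{1/15}}$.

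For (iii), let $j>2\rho$. The number of $p$-values at most $qj/m$ is binomial with mean at most $qj+\rho H(2)+2r^{2/3}\le(q+\frac34(1-q))j$. It reaches $j$ with probability at most $2\e^{-cj}$, and we sum over $j$.

\medskip\noindent\emph{Step 2: threshold sets.}
Work on $\mathcal E$. For $1/2\le x\le2$ we have $|S_x|\ge k$, and $\Psi$ is smooth near the curve $z([1/2,2])$. So (i) and (ii) give
\begin{equation}\label{eq:local}
\Lambda(S_x)-\Lambda(S_1)=\Psi(z(x))-\psi+O(\tau|x-1|+r^{-3/5}),\qquad\Lambda(S_1)=\psi+O(\tau).
\end{equation}
By Lemma~\ref{lm:shape}, the difference is at most $O(\tau^2+r^{-3/5})=o(\omega)$, uniformly in $x\in[1/2,2]$.

For $x\notin[1/2,2]$ we have $\Lambda(S_x)\le\psi-c$. To check this, define $\underline x\in(0,1/2)$ by $H(\underline x)=\psi/2$.
\begin{itemize}
\item If $x\le\underline x$, then $\Lambda(S_x)\le u(S_x)\le\psi/2+o(1)$.
\item If $\underline x<x<1/2$, then $|S_x|\ge k$ and $\Lambda(S_x)=\Psi(z(x))+o(1)$.
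\item If $x>2$, then $\Lambda(S_x)\le\Psi(H(2)+C\tau,2q-C\tau)=\Psi(z(2))+o(1)$.
\end{itemize}
Lemma~\ref{lm:shape} covers the last two cases.

Next we locate the BHq threshold. The function $H(x)-(1-q)x$ is concave, vanishes at $0$ and $1$, and has negative derivative at $1$. By (i), it differs from $|S_x|/\rho-x$ by $O(\tau)$ on $[0,2]$. With (iii), this shows that BHq rejects $S_{\hat x}$, where $\hat x=R_{\bh}/\rho=1+O(\tau)$. The function $\Psi(z(x))$ is smooth near its maximum at $x=1$. So \eqref{eq:local} gives $\Lambda(S_{\hat x})=\Lambda(S_1)+o(\omega)$.

We also get $|S_{\hat x}\triangle S_1|=o(r)$. The number of false nulls in $S_1$ is binomial with mean $(1-q+o(1))\rho$, and the total number of false nulls has second moment $O(r^2)$. Hence $T_{\bh}/\rho\to1-q$ in $L^1$.

\medskip\noindent\emph{Step 3: proof of \textup{(a)}.}
Let $S'$ consist of the $|S|$ smallest $p$-values. Almost surely $S'=S_x$ for some $x\ge0$. Since $\ell$ is nondecreasing and $|S'|=|S|$,
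\begin{equation}\label{eq:sort}
\Lambda(S')-\Lambda(S)\ge u(S')-u(S)\ge0 .
\end{equation}
By Step 2, on $\mathcal E$ we have $\Lambda(S)\le\Lambda(S')\le\Lambda(S_{\hat x})+o(\omega)$. For every set, $|\Lambda|\le\theta+u([m])$, which has bounded second moment. So $\mathcal E^c$ contributes $o(\omega)$ to the expectations. The $\fdr^k$ of BHq is at least $\pi q-\P(\mathcal E^c)$. Part (a) now follows from \eqref{eq:lagr}.

\medskip\noindent\emph{Step 4: proof of \textup{(b)}.}
The hypotheses and \eqref{eq:lagr} give $\E\Lambda(S)\ge\psi-o(1)$. On $\mathcal E$ we have $\Lambda(S)\le\Lambda(S')\le\psi+o(1)$. Hence both $\Lambda(S)$ and $\Lambda(S')$ tend to $\psi$ in probability. By Step 2 and Lemma~\ref{lm:shape}, $S'=S_x$ with $x\to1$ in probability. By \eqref{eq:sort}, $(u(S),v(S))$ tends to $(1-q,q)$, as does $(u(S_1),v(S_1))$. Since $\ell$ is monotone,
\[
\frac1\rho\sum_{i\in S\triangle S_1}|\ell(p_i)-\ell(t)|=v(S)-v(S_1)-\ell(t)\,\frac{|S|-|S_1|}\rho\longrightarrow0
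\]
in probability.

Fix a small $\delta>0$. Because $h$ is strictly decreasing near $1$, the quantity $|\ell(p)-\ell(t)|$ is bounded away from zero when $|p/t-1|\ge\delta$ and $m$ is large. So $S\triangle S_1$ contains only $o_{\P}(r)$ such points. On $\mathcal E$ there are at most $C(\delta+\tau)r$ points with $|p_i/t-1|<\delta$. Letting $\delta\to0$ proves \eqref{eq:rigid}.
\end{proof}

\end{document}
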